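# A short proof of the MISE expansion for higher order kernels on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsuruta and Sagae expanded the mean integrated square error (MISE) of the circular density estimator whose kernel is proportional to $L(\kappa\{1-\cos\theta\})$ and has even order $p$. Their expansion gives the rate $O(n^{-2p/(2p+1)})$. We derive it, with the same constants, from one elementary lemma, which handles the normalizing constant, the bias and the variance alike. The proof uses only part of their moment and tail conditions on $L$, and it needs $p+1$ continuous derivatives of the density where they assume $p+2$ derivatives. It also gives a rate for the remainder.

## 1 Introduction

Let $\Theta_1,\dots,\Theta_n$ be independent angles with a common density $f$, regarded as a $2\pi$-periodic function. We study the kernel density estimator

$$\hat f_\kappa(\theta)=\frac1n\sum_{i=1}^nK_\kappa(\theta-\Theta_i),$$

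where $K_\kappa(\theta)$ is proportional to $L(\kappa\{1-\cos\theta\})$ and $\kappa$ is a concentration parameter.

Hall et al. (1987) studied kernels of this form for spherical data, and Klemelä (2000) treated both densities and their derivatives. Tsuruta and Sagae (2016, 2017) defined the order $p$ of a circular kernel through the moments of $L$. Their main theorem gives the two leading terms of the MISE for every even $p$. Tsuruta (2024) considered the corresponding problem on the sphere. Related results concern other classes of kernels. Ameijeiras-Alonso (2024) assumed that the kernel is nonnegative, and Tsuruta (2026) applied Parseval's formula to kernels with prescribed Fourier coefficients.

The proof of Tsuruta and Sagae (2016) rests on three separate expansions. They concern the normalizing constant, the moments $\int K_\kappa(\theta)\theta^{2t}d\theta$, and the moments of $K_\kappa^2$. The second is a double sum with multinomial coefficients. These expansions are then combined with Taylor's formula for $f$.

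We replace the three expansions by a single one, Lemma 1, and compute no moments of $K_\kappa$. As a function of the chord length $x=2\sin(\theta/2)$, the circular kernel is exactly a rescaled kernel on the line, with bandwidth $\kappa^{-1/2}$. We absorb the Jacobian into the function being smoothed, so that the vanishing moments of $L$ act directly and the leading bias is one Taylor coefficient.

The lemma also covers two points that the earlier proof passes over in its equations (B.3) and (D.1): the kernel may change sign, and the Jacobian is unbounded at $\theta=\pi$. Our comparison and equation numbers refer to the 2016 text. We have not compared the argument line by line with the journal version or with the spherical papers.

The ingredients are classical. The identity $1-\cos\theta=x^2/2$ is standard in directional statistics. Expanding an integral in the moments of a kernel by partial integration is a standard asymptotic method; see Willis (1948) and Wong (1989). Applying one lemma to both a kernel and its square follows Parzen (1962). Our contribution is the way these are combined, including the estimate at $\theta=\pi$.

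The whole proof of the MISE theorem is in Appendices A–C, and Appendix-B serves only to match our constants with the published ones. Appendices D and E prove two complements, asymptotic normality and a product formula for the bias.

## 2 Properties of the pth-order estimator

Integrals up to $\infty$ may be improper. Absolute convergence is not assumed.

**Definition 1.** *(Kernel function)* For a measurable $L:[0,\infty)\to\mathbb R$, put

$$K_\kappa(\theta):=\frac{L(\kappa\{1-\cos\theta\})}{C_\kappa},\qquad C_\kappa:=\int_{-\pi}^{\pi}L(\kappa\{1-\cos u\})\,du,$$

$$\mu_l:=\int_0^\infty L(r)r^{(l-1)/2}dr,\qquad \delta_{l}:=\int_{-\infty}^{\infty}L^2(z^2/2)z^{l}dz,\qquad d(L):=\frac{\delta_0}{2\mu_0^2}.$$

**Definition 2.** *(pth-order kernel)* For even $p\ge2$, the kernel $K_\kappa$ has order $p$ if:

(i) $L(r)$ is bounded for large $r$;

(ii) $\delta_0$ and $\delta_2$ are finite;

(iii) $\mu_0,\mu_2,\dots,\mu_p$ converge, and $\int_s^\infty L(r)r^{(p-1)/2}dr=O(s^{-(p+2)/2})$ as $s\to\infty$;

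(iv) $\mu_0\neq0$, $\mu_p\neq0$, and $\mu_l=0$ for even $l$ with $0<l<p$.

Every $p$th-order kernel of Tsuruta and Sagae meets these conditions. Besides (ii) and (iv), they require that $L(r)\to0$ and that, for some $v\ge p+2$, all even moments up to order $v$ have tails $O(s^{-(v+2)/2})$.

For a function $g$ on $[0,\pi]$, define $G$ on $[0,2)$ by

$$G(x):=\frac{g(u)}{\cos(u/2)},\qquad x=2\sin(u/2),$$

so that $g(u)\,du=G(x)\,dx$. Let $c_j(g):=G^{(j)}(0)/j!$. This number depends linearly on the Taylor polynomial of $g$ of degree $j$ at $0$. We have $c_0(g)=g(0)$. If $g$ is the restriction of an even $C^j$ function and $j$ is odd, then $c_j(g)=0$.

**Lemma 1.** *Let $q\ge0$ be an integer. Let $k$ be locally integrable on $[0,\infty)$ and bounded for large arguments, and suppose that*

$$T(z):=\int_z^\infty k(y)\,dy=O(z^{-2q-2})\qquad(z\to\infty).$$

*Then the moments $m_j:=\int_0^\infty k(z)z^jdz$ converge for $0\le j\le q$. As $h\to0$,*

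$$I_h(k,g):=\frac1h\int_0^\pi k\Big(\frac{2\sin(u/2)}{h}\Big)g(u)\,du=\sum_{j=0}^q m_jc_j(g)h^j+O(h^{q+1/2}),\tag{1}$$

*uniformly for $g$ in any bounded subset of $C^{q+1}[0,\pi]$.*

The proof is in Appendix-A.

We next recall the constants of Tsuruta and Sagae. Write $[s^j]$ for the coefficient of $s^j$ in a power series, and let $a_i:=(2i-2)!!/\{(2i-1)!!\,i\}$. For $1\le t\le p/2$, their definitions read

$$A_l(p,t):=[y^l]\Big(\sum_{i=1}^{p/2}a_iy^i\Big)^t,\qquad b_{p,2t}:=2^{1/2}\sum_{l=t}^{p/2}A_l(p,t)\,[s^{p/2-l}](2-s)^{l-1/2}.$$

**Lemma 2.** *For $1\le t\le p/2$, we have $b_{p,2t}=2^{p/2}c_p(u^{2t})$.*

The proof is in Appendix-B.

Put $R(g):=\int_{-\pi}^\pi g^2$, $\mathrm{MISE}[\hat f_\kappa]:=\mathrm E[R(\hat f_\kappa-f)]$ and

$$B_pf:=\sum_{t=1}^{p/2}\frac{b_{p,2t}}{(2t)!}f^{(2t)}.$$

**Theorem 1.** *(The MISE) Let $K_\kappa$ be a $p$th-order kernel, and let $f$ have $p+1$ continuous derivatives on the circle. As $\kappa\to\infty$, uniformly in $\theta$ and $n$,*

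$$\mathrm{bias}[\hat f_\kappa(\theta)]=\frac{\mu_p}{\mu_0}B_pf(\theta)\,\kappa^{-p/2}+O(\kappa^{-p/2-1/4}),\tag{2}$$

$$\mathrm{Var}[\hat f_\kappa(\theta)]=n^{-1}\kappa^{1/2}d(L)f(\theta)+O(n^{-1}\kappa^{1/4}).\tag{3}$$

*Consequently,*

$$\mathrm{MISE}[\hat f_\kappa]=\frac{\mu_p^2}{\mu_0^2}R(B_pf)\,\kappa^{-p}+n^{-1}\kappa^{1/2}d(L)+O\big(\kappa^{-1/4}\{\kappa^{-p}+n^{-1}\kappa^{1/2}\}\big).\tag{4}$$

*If $R(B_pf)>0$, the sum of the two leading terms is smallest at*

$$\kappa^*=\left[\frac{2p\,\mu_p^2R(B_pf)\,n}{\mu_0^2\,d(L)}\right]^{2/(2p+1)}.\tag{5}$$

*For any $\kappa$ of exact order $n^{2/(2p+1)}$, and in particular for this $\kappa^*$, the MISE is $O(n^{-2p/(2p+1)})$.*

The proof is in Appendix-C.

This contains Theorem 1 of Tsuruta and Sagae (2016). A density with $p+2$ derivatives has $p+1$ continuous ones, and the remainder in (4) is $o(\kappa^{-p}+n^{-1}\kappa^{1/2})$. Their printed statement interchanges the exponents $2/(2p+1)$ and $2p/(2p+1)$. The exponents above agree with their abstract and their examples.

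The same lemma gives the limit distribution.

**Theorem 2.** *(Asymptotic normality) Under the assumptions of Theorem 1, let $\kappa=cn^\alpha$ with $c>0$ and $2/(2p+1)<\alpha<2$. Then, for each $\theta$,*

$$\sqrt{n\kappa^{-1/2}}\,\{\hat f_\kappa(\theta)-f(\theta)\}\xrightarrow{d}N(0,f(\theta)d(L)).$$

The proof is in Appendix-D. The lower bound on $\alpha$ is the one used in the proof of their Theorem 2, whose statement prints its reciprocal. The upper bound is the condition $n^{-1}\kappa^{1/2}\to0$ of their Theorem 1.

The chord variable also puts the bias in closed form.

**Proposition 1.** *Let $P(w):=\prod_{j=1}^{p/2}\{w^2+(j-\frac12)^2\}$, and let $D$ denote differentiation. For $f$ as in Theorem 1,*

$$B_pf=\frac{2^{p/2}}{p!}\{P(D)-P(0)\}f.\tag{6}$$

*Moreover, $R(B_pf)>0$ unless $f$ is the uniform density.*

The proof is in Appendix-E.

For example, $B_2f=f''$ and $B_4f=(5f''+2f^{(4)})/12$. The von Mises kernel $L(r)=e^{-r}$ has $\mu_2/\mu_0=1/2$ and $d(L)=1/(2\sqrt\pi)$. The fourth-order kernel $L(r)=(3/2-r)e^{-r}$ has $\mu_4/\mu_0=-3/4$ and $d(L)=27/(32\sqrt\pi)$. Formula (5) gives, respectively,

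$$\kappa^*=\big[2\sqrt\pi R(f'')n\big]^{2/5},\qquad \kappa^*=\Big[\frac{16\sqrt\pi}{3}R\Big(\frac{5f''+2f^{(4)}}{12}\Big)n\Big]^{2/9}.$$

Both agree with the values found by Tsuruta and Sagae.

**Remark.** Finite moments alone do not control the kernel near $\theta=\pi$, so some use of the tail bound in (iii) is unavoidable. Take $p=2$, $r_j=2^j$ and

$$L(r)=e^{-r}+\sum_{j\ge1}j^{-2}\,\mathbf 1\{r_j-r_j^{-3/2}\le r\le r_j\}.$$

Then $L>0$, $L(r)\to0$, and $\mu_0,\mu_2,\mu_4,\delta_0,\delta_2$ are finite. Lemma 1 with $q=0$ and $k(z)=L(z^2/2)$ shows that $C_\kappa$ has order $\kappa^{-1/2}$.

At $\kappa=r_j/2$, the $j$th summand occupies an arc of length of order $\kappa^{-5/4}$ around $\pi$. Hence $K_\kappa$ has mass at least a constant times $j^{-2}\kappa^{-3/4}$ there. For $f(\theta)=(1+\cos\theta)/(2\pi)$, the bias is $-(2\pi)^{-1}\cos\theta\int K_\kappa(u)(1-\cos u)\,du$. Its integrated square is therefore not $O(\kappa^{-2})$.

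## Appendix-A

*Proof of Lemma 1.* The function $z^qT(z)$ is absolutely integrable on $[0,\infty)$. We have $m_0=T(0)$, and partial integration gives $m_j=\int_0^\infty jz^{j-1}T(z)\,dz$ for $1\le j\le q$.

Let $h$ be small, and put $\varepsilon:=h^{q+3/2}$ and $b:=2\cos(\varepsilon/2)\in(1,2)$. The integrand in (1) is uniformly bounded on $[\pi-\varepsilon,\pi]$, so this arc contributes $O(\varepsilon/h)=O(h^{q+1/2})$. On the remaining arc, substitute $x=2\sin(u/2)$ and integrate by parts:

$$\frac1h\int_0^bk(x/h)G(x)\,dx=m_0c_0(g)-T(b/h)G(b)+\int_0^bT(x/h)G'(x)\,dx.\tag{A.1}$$

Since $\cos(u/2)\ge(\pi-u)/\pi$, the function $g(u)/\cos(u/2)$ is $O((\pi-u)^{-1})$ and its derivative in $u$ is $O((\pi-u)^{-2})$. Hence

$$|G(b)|+\int_1^b|G'(x)|\,dx=O(1/\varepsilon).$$

For $x\ge1$ we have $T(x/h)=O(h^{2q+2})$. Thus the boundary term at $b$ and the integral over $[1,b]$ contribute $O(h^{2q+2}/\varepsilon)=O(h^{q+1/2})$ to (A.1).

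On $[0,1]$, Taylor's formula gives $G'(x)=\sum_{j=1}^qjc_j(g)x^{j-1}+O(x^q)$. With $x=hz$,

$$\int_0^1T(x/h)G'(x)\,dx=\sum_{j=1}^qc_j(g)h^j\int_0^{1/h}jz^{j-1}T(z)\,dz+O(h^{q+1}).$$

Extending the integrals on the right to $\infty$ changes the sum by $O(h^{2q+2})$ and turns it into $\sum_{j=1}^qm_jc_j(g)h^j$. This proves (1). All bounds depend on $g$ only through its $C^{q+1}$ norm. □

## Appendix-B

*Proof of Lemma 2.* Put $s:=1-\cos u=x^2/2$. Then $\sin^2u=s(2-s)$ and $\cos(u/2)=\{(2-s)/2\}^{1/2}$. The Maclaurin series of $\arcsin^2$ gives $u^2=\sum_{i\ge1}a_i\sin^{2i}u$ for small $u$. Therefore

$$\frac{u^{2t}}{\cos(u/2)}=2^{1/2}\sum_{l=t}^{p/2}A_l(p,t)\,s^l(2-s)^{l-1/2}+O(s^{p/2+1}).$$

The coefficient of $s^{p/2}$ is $2^{p/2}c_p(u^{2t})$ on the left and $b_{p,2t}$ on the right. □

## Appendix-C

*Proof of Theorem 1.* Put

$$h:=\kappa^{-1/2},\qquad k(z):=L(z^2/2),\qquad g_\theta(u):=\tfrac12\{f(\theta+u)+f(\theta-u)\}.$$

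Then $L(\kappa\{1-\cos u\})=k(2\sin(u/2)/h)$, and the moments of $k$ are $m_j=2^{(j-1)/2}\mu_j$. By symmetry, $C_\kappa=2hI_h(k,1)$ and

$$\mathrm{bias}[\hat f_\kappa(\theta)]=\frac{I_h(k,g_\theta-f(\theta))}{I_h(k,1)},\qquad \mathrm E[K_\kappa^2(\theta-\Theta_1)]=\frac{I_h(k^2,g_\theta)}{2h\,I_h(k,1)^2}.\tag{C.1}$$

We check the hypotheses of Lemma 1. By (i) and (ii), both $k$ and $k^2$ are locally integrable and bounded for large arguments, and $\int_z^\infty k^2\le\delta_2z^{-2}$. By (iii), $S(z):=\int_z^\infty k(y)y^pdy=O(z^{-p-2})$, so

$$\int_z^\infty k(y)\,dy=z^{-p}S(z)-p\int_z^\infty y^{-p-1}S(y)\,dy=O(z^{-2p-2}).$$

The lemma therefore applies to $k$ with any $q\le p$, and to $k^2$ with $q=0$. The functions $g_\theta$ form a bounded set in $C^{p+1}[0,\pi]$. Hence, uniformly in $\theta$,

$$\begin{aligned}
I_h(k,1)&=m_0+O(h^{1/2}),\\
I_h(k,g_\theta-f(\theta))&=m_p\,c_p(g_\theta-f(\theta))\,h^p+O(h^{p+1/2}),\\
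I_h(k^2,g_\theta)&=\tfrac12\delta_0f(\theta)+O(h^{1/2}).
\end{aligned}\tag{C.2}$$

The first line shows that $C_\kappa\ne0$ for large $\kappa$. In the second line the terms with $j<p$ vanish: $c_j=0$ if $j$ is zero or odd, and $m_j=0$ otherwise, by (iv).

The Taylor polynomial of $g_\theta-f(\theta)$ of degree $p$ is $\sum_{t=1}^{p/2}f^{(2t)}(\theta)u^{2t}/(2t)!$. By Lemma 2, $c_p(g_\theta-f(\theta))=2^{-p/2}B_pf(\theta)$.

Now insert (C.2) into (C.1), using $m_p/m_0=2^{p/2}\mu_p/\mu_0$ and $2m_0^2=\mu_0^2$. This gives (2), together with

$$\mathrm E[K_\kappa^2(\theta-\Theta_1)]=h^{-1}d(L)f(\theta)+O(h^{-1/2}).$$

Since $\mathrm E[K_\kappa(\theta-\Theta_1)]=O(1)$ by (2), we obtain (3). Integrating the squared bias plus the variance over $\theta$ gives (4). Differentiating its two leading terms in $\kappa$ gives (5), and the rate follows by substitution in (4). □

## Appendix-D

*Proof of Theorem 2.* Keep the notation of Appendix-C. The bounds on $\alpha$ say that $nh^{2p+1}\to0$ and $nh\to\infty$. Put $X_i:=h^{1/2}K_\kappa(\theta-\Theta_i)$. By (2),

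$$\sqrt{nh}\,\{\hat f_\kappa(\theta)-f(\theta)\}=n^{-1/2}\sum_{i=1}^n(X_i-\mathrm E[X_i])+o(1).$$

By (2) and (3), $\mathrm E[X_1]\to0$ and $\mathrm{Var}[X_1]\to f(\theta)d(L)$. This already proves the claim if $f(\theta)=0$.

Otherwise fix $\eta,M>0$. Since $nh\to\infty$, for large $n$ the event $|X_1|>\eta\sqrt n$ forces $|L(\kappa\{1-\cos(\theta-\Theta_1)\})|>M$. Lemma 1 with $q=0$, applied to $k^2\mathbf 1\{|k|>M\}$, gives

$$\limsup_{n\to\infty}\mathrm E\big[X_1^2\,\mathbf 1\{|X_1|>\eta\sqrt n\}\big]\le\frac{f(\theta)}{\mu_0^2}\int_0^\infty k^2\,\mathbf 1\{|k|>M\}\,dz.$$

The right side tends to $0$ as $M\to\infty$. Because $\mathrm E[X_1]\to0$, the centred variables also satisfy Lindeberg's condition, and the central limit theorem completes the proof. □

## Appendix-E

*Proof of Proposition 1.* Let $g$ be a polynomial. Differentiating $g(u)=G(x)\cos(u/2)$ twice gives

$$\frac{g''(u)}{\cos(u/2)}=\Big(1-\frac{x^2}{4}\Big)G''(x)-\frac{3x}{4}G'(x)-\frac14G(x).$$

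Comparing coefficients of $x^j$ yields

$$(j+1)(j+2)\,c_{j+2}(g)=c_j\Big(g''+\frac{(j+1)^2}{4}\,g\Big).$$

By iteration, $p!\,c_p(g)=(P(D)g)(0)$. (This identity is a form of the classical hypergeometric series for $\cos(mu)/\cos(u/2)$; see Abramowitz and Stegun (1964), Section 15.1.) Applying it to the Taylor polynomial of $g_\theta-f(\theta)$ and using Lemma 2 proves (6).

By (6), $B_p$ multiplies the $m$th Fourier coefficient of $f$ by $2^{p/2}\{P(\mathrm im)-P(0)\}/p!$. For integers $m\ge0$ the product telescopes:

$$\left|\frac{P(\mathrm i(m+1))}{P(\mathrm im)}\right|=\frac{m+(p+1)/2}{|m-(p-1)/2|}>1.$$

As $P$ is even, $P(\mathrm im)\ne P(0)$ for every integer $m\ne0$. Hence $B_pf\equiv0$ only if $f$ is constant. □
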